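\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vv}[1]{\mathbf{#1}}

\title{Most Balancing Policies in Wireless Relay Networks:\\
A Corrected Optimality Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study packet scheduling in the relay network model of Al-Zubaidy, Huang and
Yan. A bank of subscriber queues feeds a bank of relay queues, with symmetric,
independent Bernoulli arrivals and connectivities. Their main theorem asserts
that a most balancing (MB) policy stochastically minimizes a class of costs at
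both banks, among all policies. The relay half of that assertion is false, so
the theorem cannot be proved as stated. We prove the subscriber half in full.
We prove the relay half against every policy that is itself optimal at the
subscribers, and against all policies in the variant where the relay input is
prescribed. It follows that MB policies have the asserted property whenever any
policy has it. The proof uses two elementary lemmas about a single time slot and
one iterated inequality. It needs no coupling, no modification of policies and
no limit.
\end{abstract}

\noindent Keywords: wireless relay network, MB policies, longest connected queue,
stochastic ordering, dynamic programming.

\section{Introduction}

On the uplink of a wireless relay network, a packet travels from a subscriber
station (SS) to a relay station (RS), and from there to the base station. Links
are available only intermittently. In each time slot a scheduler picks a
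subscriber to transmit, a relay to receive the packet, and a relay to transmit
to the base station. Keeping the queues level is a natural aim, because it makes
an available link less likely to find its queue empty.

Al-Zubaidy, Huang and Yan \cite{AHY} modelled this network by two banks of
parallel queues, with length vectors $\vv X(t)$ and $\vv Y(t)$ and symmetric
Bernoulli statistics. Their main result \cite[Theorem~2]{AHY} asserts that a
\emph{most balancing} (MB) policy $\sigma$ satisfies
\begin{align}
 f(\vv X^\sigma(t)) &\le_{st} f(\vv X^\pi(t)), \label{eq:X}\\
 f(\vv Y^\sigma(t)) &\le_{st} f(\vv Y^\pi(t)) \label{eq:Y}
\end{align}
for every policy $\pi$, every time $t$ and every cost $f$ in a class $\F$ that
contains the sum of the queue lengths.

Inequality \eqref{eq:Y} cannot hold in this generality. Take one subscriber
holding one packet and one empty relay, each connected with probability
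$p\in(0,1)$. A policy that satisfies \eqref{eq:X} against all $\pi$ must forward
the packet in the first slot if it can. Its relay is then occupied at time $2$
with probability at least $p(1-p)$. A policy that never forwards keeps the relay
empty.

In this article we therefore do not prove the printed statement. We give a short
proof of a corrected one, which yields the printed conclusion for all parameters
and initial states for which some policy can attain it.

\subsection{Previous Work}

Tassiulas and Ephremides \cite{TE} showed that serving a longest connected queue
(LCQ) stochastically minimizes the backlog of one symmetric bank. Ganti, Modiano
and Tsitsiklis \cite{GMT} treated several transmitters. Further multi-server
models were studied in \cite{ALV,HLVL}, with the order and the cost class used
here. Inequality \eqref{eq:X} is essentially the single-server case of these
results, and we do not claim it as new. Bambos and Michailidis \cite{BM} studied
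random connectivity together with routing, for finite buffers. These works use
coupling.

The proof in \cite{AHY} is of the same kind. It modifies a given policy twice per
slot, follows each modification through all later slots by a coupling with nine
combinations of cases, and passes to a limiting policy. The error is in the proof
of its Lemma~3, which constructs the relay controls as if the first-hop control
had no effect on the relays. For example, case 3(ii) of Part~2 replaces an idle
first hop by a transmission, but does not add the extra packet to a relay queue.
We know of no earlier correction.

Our method is the standard one of showing that a dynamic programming operator
preserves a class of functions. Winston \cite{W} used dynamic programming for
shortest queue routing, and Koole \cite{K1,K2} developed the method
systematically, with one operator for each kind of event. Kittipiyakul and Javidi
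\cite{KJ} used dynamic programming for two queues with several randomly connected
servers. The device of copying a control from one state to a more balanced state
comes from the coupling proofs above. The model, the imbalance index and the
LCQ/SQ/LCQ algorithm are taken from \cite{AHY}.

\subsection{Our Contributions}

For the symmetric Bernoulli model of Section~\ref{sec:model}, we obtain the
following.
\begin{itemize}
\item We prove \eqref{eq:X} against all policies, and \eqref{eq:Y} against all
policies that use LCQ at the first hop. Every other policy is strictly worse than
MB at the subscribers. If the relay input is prescribed, as the argument of
\cite{AHY} implicitly assumes, both inequalities hold against all policies
(Theorem~\ref{thm:main}).
\item We deduce that if any policy dominates all others, then every MB policy
does (Corollary~\ref{cor:best}).
\item We show that the original claim is not repaired by forbidding idling, nor
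by counting the packets of both banks together (Proposition~\ref{prop:false}).
\end{itemize}

The proof is short because monotonicity of a function needs to be checked only on
the generators of the order, for one slot and one bank. The same two lemmas then
serve both banks, and they cover all MB policies at once, however ties are broken.

Section~\ref{sec:model} describes the model and Section~\ref{sec:MB} the MB
policies. Section~\ref{sec:opt} contains the optimality results, and
Section~\ref{sec:concl} concludes. The two lemmas and the counterexamples are
proved in the appendices.

\section{Model Description}\label{sec:model}

There are $L\ge1$ SS queues and $K\ge1$ RS queues, all with unlimited buffers. In
slot $t=1,2,\dots$ the scheduler observes the queue lengths and connectivities.
It moves at most one packet from an SS queue to an RS queue, and then withdraws
at most one packet from an RS queue. New packets join the SS queues at the end of
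the slot.

\subsection{Formulation and Statistical Assumptions}

We use the following notation.
\begin{itemize}
\item $\vv X(t)\in\Z_+^L$ and $\vv Y(t)\in\Z_+^K$ are the SS and RS queue lengths
at the start of slot $t$.
\item $\vv C^s(t)\in\{0,1\}^L$ and $\vv C^r(t)\in\{0,1\}^K$ are the
connectivities. Each entry is $1$ (connected) with probability $p$.
\item $\vv A(t)\in\{0,1\}^L$ is the arrival vector. Each entry is $1$ with
probability $q$.
\end{itemize}
All connectivity and arrival variables are independent, across queues and across
slots. The initial state is fixed and is the same under all policies, so every
expectation below is a finite sum. We write $|\vv z|=\sum_i z_i$. The $i$th unit
vector is $\vv e_i$, and $\vv e_0=\vv 0$.

\subsection{Feasible Withdrawal/Insertion Controls}

One description serves for both banks. Consider $M$ queues with lengths $\vv z$
and connectivities $\vv c$, which must accept $b\in\{0,1\}$ packets. A
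\emph{move} $(j,k)$ inserts into queue $j$ and withdraws from queue $k$, where
the index $0$ means that nothing is done. Thus $j=0$ exactly when $b=0$. The move
is \emph{feasible} if $k=0$ or if queue $k$ is \emph{eligible}, that is,
connected and non-empty. The set of possible \emph{outcomes} is
\[
 N_b(\vv z,\vv c)=\{\vv z+\vv e_j-\vv e_k:\ (j,k)\text{ is feasible}\}.
\]
``Non-empty'' may mean (E1) before the insertion, as in \cite[Eq.~(7)]{AHY}, or
(E2) after it, as in \cite[Eq.~(18)]{AHY}. Everything below holds under either
convention.

In slot $t$ the scheduler chooses a feasible move at each bank, and
\begin{equation}\label{eq:dyn}
\begin{aligned}
 \hat{\vv X}(t)&\in N_0(\vv X(t),\vv C^s(t)), &\qquad
 \vv X(t+1)&=\hat{\vv X}(t)+\vv A(t),\\
 B(t)&=|\vv X(t)|-|\hat{\vv X}(t)|, &
 \vv Y(t+1)&\in N_{B(t)}(\vv Y(t),\vv C^r(t)).
\end{aligned}
\end{equation}
The banks interact only through $B(t)$, the number of packets forwarded. In the
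\emph{decoupled variant}, $B(t)$ is replaced by a prescribed sequence
$b(t)\in\{0,1\}$ that does not depend on the policy. We work with \eqref{eq:dyn}
unless this variant is named.

\subsection{Policies for Dynamic Packet Scheduling}

The history $\vv H(t)$ consists of the initial state, the connectivities up to
and including slot $t$, and the arrivals before slot $t$. A \emph{policy} chooses
the feasible moves of slot $t$ as a function of $\vv H(t)$. The set of all
policies is $\Pi$.

\section{The Class of MB Policies}\label{sec:MB}

A \emph{balancing interchange} replaces $\vv z$ by $\vv z-\vv e_i+\vv e_h$, where
$i,h\ge1$ and $z_i>z_h$. We call $z_i-z_h$ its \emph{gap}. An interchange with
gap $1$ just swaps two entries.

As in \cite[Eqs.~(11), (13), (14)]{AHY}, an outcome $\vv w$ is given a dummy
entry $w_0$, equal to $-1$ if no packet was withdrawn and to $0$ otherwise. Its
\emph{imbalance index} is
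\[
 \kappa(\vv w)=\sum_{0\le i<h\le M}|w_i-w_h| .
\]
The dummy entry is used only in computing $\kappa$.

\medskip\noindent\textbf{Definition: Most Balancing Policies.}
A policy is \emph{MB} if, almost surely in every slot $t$, the outcome
$\hat{\vv X}(t)$ minimizes $\kappa$ over $N_0(\vv X(t),\vv C^s(t))$ and the
outcome $\vv Y(t+1)$ minimizes $\kappa$ over $N_{B(t)}(\vv Y(t),\vv C^r(t))$.
\medskip

The definition in \cite[Eq.~(15)]{AHY} asks for one control that minimizes both
indices over all controls. A policy that does this is MB in our sense, so our
results apply to it. Such a control need not exist, however. Suppose that some SS
queue is eligible and that all relays are empty and disconnected. Then the SS
index is minimized only by forwarding, and the RS index only by not forwarding.
Minimizing in sequence avoids this conflict, and it admits the algorithm that
\cite{AHY} proposes.

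\subsection{MB Policy Implementation}

\noindent\textbf{Definition: Algorithm LCQ/SQ/LCQ.}
A \emph{greedy move} inserts the incoming packet, if there is one, into a
shortest queue, choosing a connected one among the shortest when possible. It
then withdraws from an eligible queue that is longest after the insertion, and
idles only if no queue is eligible. The algorithm makes a greedy move at each
bank. At the SS bank this is the LCQ rule.

\begin{thm}\label{thm:greedy}
Let $\vv w^*\in N_b(\vv z,\vv c)$ be the outcome of a greedy move. An outcome
minimizes $\kappa$ over $N_b(\vv z,\vv c)$ if and only if it is a permutation of
$\vv w^*$. In particular, LCQ/SQ/LCQ is an MB policy.
\end{thm}

This is the counterpart of \cite[Theorem~1]{AHY}. It rests on the following
lemma, which is proved in Appendix~\ref{app:A}.

\begin{lem}\label{lem:greedy}
Every $\vv w\in N_b(\vv z,\vv c)$ can be turned into $\vv w^*$ in at most two
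steps. Each step is a balancing interchange or replaces idling by a withdrawal.
\end{lem}

\begin{proof}[Proof for Theorem~\ref{thm:greedy}]
An interchange with gap at least $2$ strictly lowers $\kappa$. Indeed, the
distance between the two entries drops by $2$, and by convexity the sum of their
distances to any third entry does not grow. Replacing idling by a withdrawal
lowers $\kappa$ for the same reason, since it moves a unit from a positive entry
to the dummy entry $-1$. By Lemma~\ref{lem:greedy}, therefore,
$\kappa(\vv w^*)\le\kappa(\vv w)$, and equality forces every step to be a swap.
Conversely, an outcome that is a permutation of $\vv w^*$ has the same sum, hence
the same dummy entry and the same index.
\end{proof}

\section{Optimality of MB Policies}\label{sec:opt}

\subsection{Definition of the Partial Order}

The \emph{preferred order} $\preccurlyeq$ on $\Z_+^M$ is the smallest transitive
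relation such that $\vv z'\preccurlyeq\vv z$ whenever
\begin{itemize}
\item[S1.] $\vv z'\le\vv z$ in every entry,
\item[S2.] $\vv z'$ is $\vv z$ with two entries swapped, or
\item[S3.] $\vv z'$ results from $\vv z$ by a balancing interchange.
\end{itemize}

\subsection{Definition of the Class of Cost Functions $\F$}

The class $\F$ consists of the functions $f:\Z_+^M\to\mathbb R$ that are
non-decreasing for $\preccurlyeq$, where $M$ is $L$ or $K$ as
appropriate.\footnote{The vectors in \cite{AHY} also carry a dummy coordinate,
which is $0$ at the start of each slot. If $f$ is monotone on those vectors, then
$\vv z\mapsto f(0,\vv z)$ is in our class, so nothing is lost.}
Equivalently, $f$ is symmetric, and it does not increase under S1 or under
interchanges with gap at least $2$. The class is closed under averaging. It
contains $|\vv z|$ and $\phi(\vv z)=\sum_i z_i^2$.

Lemma~\ref{lem:greedy} gives $\vv w^*\preccurlyeq\vv w$ for every outcome
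$\vv w$. Together with Theorem~\ref{thm:greedy}, this shows that
\begin{equation}\label{eq:min}
 \text{an MB outcome minimizes every $f\in\F$ over $N_b(\vv z,\vv c)$.}
\end{equation}

\subsection{The Optimality Results}

Recall that $U\le_{st}V$ means $\PP(U>r)\le\PP(V>r)$ for all real $r$. A policy
$\sigma$ \emph{dominates} $\pi$ if \eqref{eq:X} and \eqref{eq:Y} hold for all $t$
and all $f\in\F$.

Let $\vv C$ and $\vv A$ be vectors of independent Bernoulli entries, with
parameters $p$ and $q$ respectively. Define
\[
 (T_bf)(\vv z)=\E\min_{\vv w\in N_b(\vv z,\vv C)}f(\vv w),
 \qquad (Qf)(\vv z)=\E f(\vv z+\vv A).
\]
The next lemma is proved in Appendix~\ref{app:B}.

\begin{lem}\label{lem:closed}
The operators $T_0$, $T_1$ and $Q$ map $\F$ into $\F$.
\end{lem}

\begin{thm}\label{thm:main}
Consider the model of Section~\ref{sec:model}. Let $\sigma$ be any MB policy, let
$\pi\in\Pi$, and let $t\ge1$.
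\begin{itemize}
\item[(a)] Inequality \eqref{eq:X} holds for all $f\in\F$.
\item[(b)] If $\pi$ almost surely uses LCQ at the SS bank in slots
$1,\dots,t-1$, with any tie-breaking and any relay moves, then \eqref{eq:Y} holds
for all $f\in\F$. If it does not, then
$\E\phi(\vv X^\sigma(n+1))<\E\phi(\vv X^\pi(n+1))$ for some $n<t$.
\item[(c)] In the decoupled variant, \eqref{eq:X} and \eqref{eq:Y} hold for all
$f\in\F$, with no restriction on $\pi$.
\end{itemize}
\end{thm}

\begin{proof}
If $f\in\F$, then the indicator of $\{f>r\}$ is in $\F$. So it is enough to
compare expectations. In each part we name a process $\vv Z$, a class of
functions, and operators $P_n$ preserving that class, such that for $g$ in the
class and $n<t$,
\begin{equation}\label{eq:step}
 \E g(\vv Z^\pi(n+1))\ \ge\ \E(P_ng)(\vv Z^\pi(n)),
 \quad\text{with equality for $\sigma$ in place of $\pi$.}
\end{equation}
Iterating \eqref{eq:step} then gives the required comparison:
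\[
 \E g(\vv Z^\pi(t))\ \ge\ (P_1\cdots P_{t-1}g)(\vv Z(1))\ =\ \E g(\vv Z^\sigma(t)).
\]

(a) Take $\vv Z=\vv X$ and $P_n=T_0Q$, which preserves $\F$ by
Lemma~\ref{lem:closed}. For $g\in\F$ and any policy,
\[
 \E[g(\vv X(n+1))\mid\vv H(n)]=(Qg)(\hat{\vv X}(n))
 \ \ge\min_{\vv w\in N_0(\vv X(n),\vv C^s(n))}(Qg)(\vv w).
\]
Since $Qg\in\F$, equality holds for $\sigma$ by \eqref{eq:min}. As $\vv C^s(n)$
is independent of $\vv X(n)$, taking expectations gives \eqref{eq:step}.

(b) Take $\vv Z=(\vv X,\vv Y)$. Let $\G$ be the class of functions
$g(\vv x,\vv y)$ that are symmetric in $\vv x$ and belong to $\F$ as functions of
$\vv y$. It contains $g(\vv x,\vv y)=f(\vv y)$ for each $f\in\F$, and it is
preserved by $Q$ acting on $\vv x$. Let $\ell(\vv x,\vv c)$ be an LCQ outcome,
which is unique up to permutation, and let $\beta(\vv x,\vv c)\in\{0,1\}$ be the
number of packets it forwards. Put
\[
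 (P_ng)(\vv x,\cdot)=
 \E\Big[\,T_{\beta(\vv x,\vv C^s)}\big[(Qg)(\ell(\vv x,\vv C^s),\cdot)\big]\Big].
\]
By Lemma~\ref{lem:closed} this is an average of members of $\F$. It is symmetric
in $\vv x$, because the law of $\vv C^s$ is invariant under permutations. Hence
$P_ng\in\G$. Suppose a policy uses LCQ at the SS bank in slot $n$. With $\ell$
and $\beta$ evaluated at $(\vv X(n),\vv C^s(n))$,
\[
 \E[g(\vv Z(n+1))\mid\vv H(n)]=(Qg)(\ell,\vv Y(n+1))
 \ \ge\min_{\vv w\in N_\beta(\vv Y(n),\vv C^r(n))}(Qg)(\ell,\vv w).
\]
Equality holds for $\sigma$ by \eqref{eq:min}. As $\vv C^r(n)$, $\vv C^s(n)$ and
$\vv Z(n)$ are independent, taking expectations gives \eqref{eq:step}.

Suppose instead that $\pi$ departs from LCQ with positive probability in a slot
$n<t$. A withdrawal from a queue of length $m\ge1$ lowers $Q\phi$ by $2m-1+2q$,
which is positive and strictly increasing in $m$. So only LCQ minimizes $Q\phi$,
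and the inequality \eqref{eq:step} of part (a) is strict for $g=\phi$. Iterating
from time $n+1$ gives the second assertion.

(c) The proof of (a) is unchanged. For \eqref{eq:Y}, take $\vv Z=\vv Y$, the
class $\F$ and $P_n=T_{b(n)}$. Then \eqref{eq:step} follows from \eqref{eq:min}
as in (a).
\end{proof}

\begin{cor}\label{cor:best}
Fix $L,K,p,q$ and the initial state. If $\pi$ dominates an MB policy $\sigma$,
then $\sigma$ dominates $\pi$. Consequently, if some policy dominates all of
$\Pi$, then every MB policy does.
\end{cor}

\begin{proof}
If $\pi$ dominates $\sigma$, the strict inequality in Theorem~\ref{thm:main}(b)
never occurs. So \eqref{eq:X} and \eqref{eq:Y} hold for all $t$. The second claim
follows by transitivity.
\end{proof}

The following statement, proved in Appendix~\ref{app:C}, shows that the
restriction in Theorem~\ref{thm:main}(b) cannot be dropped and that some natural
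repairs fail. It is not used in the proofs above.

\begin{prop}\label{prop:false}
In the model \eqref{eq:dyn}, under either of the conventions (E1) and (E2):
\begin{itemize}
\item[(i)] If $0<p<1$ and $q>0$, then no policy dominates all of $\Pi$, whatever
$L$, $K$ and the initial state are.
\item[(ii)] Inequality \eqref{eq:Y} can fail for a policy $\sigma$ that almost
surely minimizes both imbalance indices over all controls in every slot.
\item[(iii)] Inequality \eqref{eq:Y} can fail for an MB policy $\sigma$ and a
policy $\pi$ that idles only when it must.
\item[(iv)] MB policies need not stochastically minimize
$|\vv X(t)|+|\vv Y(t)|$.
\end{itemize}
\end{prop}

\section{Conclusion}\label{sec:concl}

In the symmetric Bernoulli relay model, MB policies are optimal at the
subscribers, and they are optimal at the relays among the policies that are
optimal at the subscribers. Both facts follow because a greedy move is best in
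one slot and the one-slot operators preserve the cost class. The simultaneous
optimality claimed in \cite{AHY} holds when the relay input is prescribed. In the
tandem network it fails in general, since serving the subscribers well adds load
to the relays.

\appendix

\section{Proof for Lemma~\ref{lem:greedy}}\label{app:A}

Let $(s,l)$ be the greedy move, and let $\vv w$ be the outcome of a feasible move
$(j,k)$.

\medskip\noindent\emph{Step 1: change the insertion to $s$.}
There is nothing to do if $j=s$, which includes the case $b=0$. Otherwise, since
$s$ is a shortest queue, there are two cases.
\begin{itemize}
\item $k=0$ or $z_k>z_s$. Then $(s,k)$ is feasible. Its outcome
$\vv w-\vv e_j+\vv e_s$ is a balancing interchange of $\vv w$, because
$w_j>z_s=w_s$.
\item $k\ne0$ and $z_k=z_s$. Then $k$ is a connected shortest queue, so $s$ is
connected too. The move $(s,s)$ is feasible; under (E1), use $z_s=z_k>0$. Its
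outcome is $\vv z=\vv w-\vv e_j+\vv e_k$. This equals $\vv w$ if $j=k$. Otherwise
it is a balancing interchange of $\vv w$, because $w_j=z_j+1>z_k-1=w_k$.
\end{itemize}

\noindent\emph{Step 2: change the withdrawal to $l$.}
We now have a feasible move $(s,k')$ with outcome $\vv w'$, and we may assume
$k'\ne l$. Then some queue is eligible, so $l\neq0$. If $k'=0$, passing to
$(s,l)$ replaces idling by a withdrawal. If $k'\ne0$, queue $l$ is at least as
long as queue $k'$ after the insertion. Hence $w'_l>w'_{k'}$, and
$\vv w^*=\vv w'-\vv e_l+\vv e_{k'}$ is a balancing interchange of $\vv w'$. \qed

\section{Proof for Lemma~\ref{lem:closed}}\label{app:B}

Let $f\in\F$. The functions $T_bf$ and $Qf$ are symmetric, because $f$ and the
laws of $\vv C$ and $\vv A$ are. It remains to compare their values at $\vv z'$
and $\vv z$ when
\[
 \text{(1)}\quad \vv z'\le\vv z,\qquad\text{or}\qquad
 \text{(2)}\quad \vv z'=\vv z-\vv e_i+\vv e_h\ \text{ with }\ z_i\ge z_h+2 .
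\]
Adding a vector $\vv a\in\{0,1\}^M$ preserves the inequality in case~1 and leaves
a gap of at least $1$ in case~2. So $\vv z'+\vv a\preccurlyeq\vv z+\vv a$, and
$Qf\in\F$.

For $T_b$, fix $\vv c$ and a feasible move $(j,k)$ from $\vv z$, with outcome
$\vv w$. It suffices to find $\vv w'\in N_b(\vv z',\vv c)$ with
$\vv w'\preccurlyeq\vv w$.

\emph{Case 1.} If $(j,k)$ is feasible from $\vv z'$, use it. If not, then $k\ne0$
and $z'_k<z_k$, and we use $(j,0)$. Either way $\vv w'\le\vv w$.

\emph{Case 2.} Every queue that is non-empty in $\vv z$ is non-empty in $\vv z'$.
So $(j,k)$ is feasible from $\vv z'$, with outcome $\vv w-\vv e_i+\vv e_h$. If
$w_i>w_h$, this is a balancing interchange of $\vv w$. Otherwise the move has
reduced the gap by $2$, so $(j,k)=(h,i)$ and $\vv w=\vv z'$. Then queue $i$ is
connected and $z'_i\ge1$, so the move $(i,i)$ is feasible from $\vv z'$. It gives
$\vv w'=\vv z'=\vv w$. \qed

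\section{Proof for Proposition~\ref{prop:false}}\label{app:C}

Throughout, $\sigma$ is LCQ/SQ/LCQ. Let $\pi_0$ be a policy that never forwards
and that serves a relay whenever it can.

\medskip\noindent(i) Let $t\ge3$. Suppose that a packet arrives at SS queue $1$
in slot $t-2$, and that in slot $t-1$ this queue is connected while no relay is.
Then $\vv Y^\sigma(t)\ne\vv0$. Hence $\PP(|\vv Y^\sigma(t)|>0)\ge qp(1-p)^K$,
whereas $\PP(|\vv Y^{\pi_0}(t)|>0)\to0$. So $\sigma$ does not dominate $\pi_0$.
By Corollary~\ref{cor:best}, no policy dominates all of $\Pi$.

\medskip\noindent(ii) Take $L=1$, $K=2$, $p=q=1$, $X(1)=1$ and $\vv Y(1)=(1,1)$.
Under $\sigma$ the state never changes. Up to order, the relay outcomes over all
controls are $(1,1)$, $(2,0)$, $(1,0)$ with a withdrawal, and $(1,1)$, $(2,1)$
without one. Their indices are $2,4,2$ and $4,6$. So $\sigma$ minimizes both
indices in every slot. Yet $|\vv Y^\sigma(2)|=2$ and $|\vv Y^{\pi_0}(2)|=1$.

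\medskip\noindent(iii) Take $L=2$, $K=1$, $0<p<1$, $q<1$, $\vv X(1)=(2,1)$ and
$Y(1)=0$. Let $\pi$ follow the greedy rule, except that it serves SS queue $2$ in
slot $1$ when both SS queues are connected. On that event, $\hat{\vv X}(1)$ is
$(1,1)$ under $\sigma$ and $(2,0)$ under $\pi$. If queue $2$ then receives no
arrival, the probabilities of forwarding in slot $2$ are $1-(1-p)^2$ and $p$. In
all other cases the two policies forward equally many packets in each of the
first two slots.

The event $Y(3)=2$ requires two forwarded packets and no departure. Given the
former, the latter has probability $\rho=1-p$ under (E1) and $\rho=(1-p)^2$ under
(E2). Thus
\[
 \PP(Y^\sigma(3)>1)-\PP(Y^\pi(3)>1)=p^2(1-q)\cdot p(1-p)\cdot\rho>0 .
\]

\medskip\noindent(iv) Take $L=1$, $K=2$, $p=2/3$, $q<1$, $X(1)=1$ and
$\vv Y(1)=(2,2)$. Let $D$ be the event that in slot $1$ the subscriber is
connected and no relay is. Off $D$, let $\pi$ agree with $\sigma$. On $D$, let
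$\pi$ idle in slot $1$ and afterwards make the greedy moves of convention (E1).
These moves are also feasible under (E2).

On $D$, the network can be empty at time $7$ only if there are no arrivals in
slots $1,\dots,6$ and some relay is connected in each of the slots $2,\dots,6$.
Condition on $D$ and on this event, which does not depend on the policy and has
positive probability. Slots $2,\dots,6$ remain independent. In each of them a
given relay is connected with probability $3/4$ and, independently, the
subscriber is connected with probability $2/3$. Up to order, the state at time
$2$ is $(0;3,2)$ under $\sigma$ and $(1;2,2)$ under $\pi$.

Let $v_{ab}$ and $h_{ab}$ be the probabilities, with these channel statistics,
that the greedy moves of (E1) deliver a packet in every slot until the network is
empty, starting from $(0;a,b)$ and $(1;a,b)$ respectively. The values $v_{ab}$
are the same under (E2), since no packet is inserted. Conditioning on one slot
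gives $v_{a0}=(3/4)^a$, $v_{11}=3/4$, and
\begin{align*}
 v_{22}=v_{21}&=\tfrac34v_{11}+\tfrac14v_{20}=\tfrac{45}{64}, &
 h_{10}&=\tfrac34\cdot\tfrac23\,v_{10}=\tfrac38,\\
 v_{31}&=\tfrac34v_{21}+\tfrac14v_{30}=\tfrac{81}{128}, &
 h_{11}&=\tfrac23v_{11}+\tfrac13h_{10}=\tfrac58,\\
 v_{32}&=\tfrac34v_{22}+\tfrac14v_{31}=\tfrac{351}{512}, &
 h_{20}&=\tfrac34\big(\tfrac23v_{11}+\tfrac13h_{10}\big)=\tfrac{15}{32},\\
 && h_{21}&=\tfrac23v_{21}+\tfrac13\big(\tfrac34h_{11}+\tfrac14h_{20}\big)
   =\tfrac{85}{128},\\
 && h_{22}&=\tfrac23v_{22}+\tfrac13h_{21}=\tfrac{265}{384}.
\end{align*}
Since $h_{22}=\frac{1060}{1536}>\frac{1053}{1536}=v_{32}$, the network is
strictly more likely to be empty at time $7$ under $\pi$ than under $\sigma$.
\qed

\end{document}
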